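\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N\mkern-2mu N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Shallow networks and infinite measures]{Universal approximation by shallow networks for infinite measures of polynomial growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We ask for which infinite measures ReLU networks with one hidden layer are dense in Lebesgue spaces and Orlicz hearts. In the plane, density holds for every measure of polynomial growth that gives finite mass to each strip, and it can fail at growth $\exp((\log R)^{3+\epsilon})$. Both statements rest on results for the Radon transform. A tempered measure that is finite and vanishes on every strip is zero, whereas a nonzero smooth function of quasi-polynomial growth can be integrable on every strip and have integral zero on every line. The density theorem has versions in higher dimensions and for families of measures.
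\end{abstract}

\maketitle

\section{Introduction}

One hidden layer is enough for universal approximation on compact sets \cite{Cyb89,LLPS93} and in $L^p(\mu)$ for a finite measure $\mu$ \cite{Hor91}. Infinite measures appear when the input domain is unbounded and errors on remote inputs are not discounted, or are even penalized. For them the number of layers matters. Deep narrow ReLU networks are dense in $L^p(\R^d)$ \cite{KL20}, and so are networks with two hidden layers, but $L^p(\R^2)$ contains no nonzero ReLU network with one hidden layer \cite{WQ22}. On the positive side, Wang and Qu \cite{WQ22} prove that shallow networks are dense in $L^p(\R\times[0,1]^{d-1})$ for $p\ge2$, and van Nuland \cite{vN24} shows that they approximate uniformly every continuous function vanishing at infinity.

Ceylan and Pr\"omel \cite{CP25} carried universal approximation over to Orlicz spaces and deduced approximation uniformly over weakly compact families of measures. Their ReLU theorem covers all locally finite measures and uses unbounded depth. Their duality argument for fixed depth needs a finite measure. This leaves a question between the two results.

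A shallow network is a sum of ridge functions, and a ridge function can at best be confined to a slab, the region between two parallel hyperplanes. Lebesgue measure gives infinite mass to every slab. Call $\mu$ \emph{slab-finite} if every slab has finite mass.
\begin{center}
  \emph{Are ReLU networks with one hidden layer dense whenever $\mu$ is slab-finite?}
\end{center}
The aim of this paper is to show that the answer depends on the growth of $\mu$. In the plane, and for $L^p(\mu)$ with $1\le p<\infty$, it is
\begin{equation*}
  \text{yes if }\ \mu(B_R)\le R^{O(1)},\qquad\text{and in general no if }\ \mu(B_R)\le\exp\big((\log R)^{3+\epsilon}\big).
\end{equation*}
Theorem~\ref{thm:main} gives the precise statement for Orlicz hearts.

By duality, this is a uniqueness problem for the Radon transform. The usual uniqueness theorems for a function $h$ need a global condition such as $\int|h(z)|(1+|z|)^{-1}\dd z<\infty$, which permits averaging over directions; see \cite{BL09,ER15} for results of this kind and for measures with infinite mass near the origin. Estrada and Rubin \cite{ER15} ask what the kernel looks like when such integrability fails. It can be nontrivial: Zalcman \cite{Zal82}, Armitage and Goldstein \cite{AG93} and Armitage \cite{Arm94} constructed nonzero entire or harmonic functions with integral zero on every line. Functions of this type cannot have subexponential growth, since their restrictions to lines would then be integrable entire functions of exponential type zero.

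Our first contribution is a \emph{uniqueness theorem at polynomial growth} (Proposition~\ref{prop:unique}). The masses of strips only have to be finite, and they may depend arbitrarily on direction and width. We are not aware of an earlier proof even for bounded functions. The opening move, a Baire category argument followed by a study of the gaps of a closed set, is borrowed from the uniqueness theory of trigonometric series and harmonic functions \cite[Chapter~IX]{Zyg59}, \cite{Wol41}. Here it leaves point masses at the endpoints of the gaps, and most of the work goes into removing them.

Our second contribution is a \emph{null function of quasi-polynomial growth} (Proposition~\ref{prop:null}). It shows that polynomial growth cannot be relaxed to any bound $\exp(R^\epsilon)$, or even to $\exp((\log R)^4)$. Growth between the polynomial rates and $\exp((\log R)^3)$ is not decided here.

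\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:UAT} contains the main theorem and its proof. Section~\ref{sec:robust} treats families of measures. Appendix~\ref{sec:app} collects facts on polynomials and cutoff functions.

\section{Universal Approximation for Infinite Measures}\label{sec:UAT}

We first fix notation and state the main theorem. The subsections that follow prove the uniqueness theorem, deduce density, and construct the counterexample.

\subsection{Essentials on Shallow Networks and Orlicz Hearts}

Let $d\ge2$, let $B_R\subset\R^d$ be the open ball of radius $R$ about the origin, and let $\varrho(t):=\max\{t,0\}$. We write $\cN_d$ for the space of \emph{shallow networks}
\begin{equation*}
  \eta(z)=c+\sum_{i=1}^m w_i\varrho(a_i\cdot z+b_i),\qquad z\in\R^d.
\end{equation*}
It contains the span $\cR_d$ of the functions $g(\theta\cdot z)$, where $\theta$ is a unit vector and $g\in C_c(\R)$ is piecewise affine with finitely many pieces. A Borel measure is \emph{slab-finite} if it is finite on all slabs
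\begin{equation*}
  S(\theta,t):=\{z\in\R^d:|\theta\cdot z|<t\},\qquad |\theta|=1,\ t>0.
\end{equation*}
In the plane, slabs and their translates are called strips.

Throughout, $\phi$ is an $N$-function or $\phi(t)=|t|$. The \emph{Orlicz heart} $M^\phi(\mu)$ consists of the measurable $f$ with $\int\phi(\alpha f)\dd\mu<\infty$ for all $\alpha>0$. It carries the gauge norm
\begin{equation*}
  N_{\phi,\mu}(f):=\inf\Big\{\lambda>0:\int\phi(f/\lambda)\dd\mu\le1\Big\},
\end{equation*}
and equals $L^p(\mu)$ for $\phi(t)=|t|^p$. If $\mu$ is locally finite, then $C_c(\R^d)$ is dense in $M^\phi(\mu)$, see \cite[Appendix~A]{CP25}. Note that $\cR_d\subset M^\phi(\mu)$ if and only if $\mu$ is slab-finite, and that
\begin{equation}\label{eq:indicator}
  N_{\phi,\mu}(\one_A)=1/\phi^{-1}(1/\mu(A))\le\max\{1,\phi(1)\mu(A)\}\qquad\text{if }0<\mu(A)<\infty.
\end{equation}

A \emph{monotone seminorm} is a $[0,\infty]$-valued seminorm on the Borel functions such that $|f|\le|g|$ implies $\|f\|\le\|g\|$. We use the following growth condition.
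\begin{itemize}
  \item[(G)] There is a unit vector $\theta_0$ such that, for each unit vector $\theta\perp\theta_0$, the function $R\mapsto\|\one_{S(\theta_0,R)\cap S(\theta,R)}\|$ is bounded by a polynomial, which may depend on $\theta$.
\end{itemize}
By \eqref{eq:indicator}, the gauge norm satisfies (G) if $d=2$ and $\mu(B_R)$ grows at most polynomially. In any dimension, it suffices that $\mu(S(\theta_0,R))$ grows at most polynomially for a single direction $\theta_0$.

\subsection{Main Universal Approximation Theorem}

\begin{theorem}[Shallow Networks and Infinite Measures]\label{thm:main}
  Let $\phi$ be an $N$-function or $\phi(t)=|t|$.
  \begin{enumerate}
    \item[(i)] If $\mu$ is a slab-finite measure on $\R^d$ and $N_{\phi,\mu}$ satisfies \textup{(G)}, then $\cR_d$, and hence $\cN_d\cap M^\phi(\mu)$, is dense in $M^\phi(\mu)$.
    \item[(ii)] For every $\gamma>3$ there is a slab-finite measure $\mu$ on $\R^2$, with a positive continuous density and with $N_{\phi,\mu}(\one_{B_R})\le\exp((\log R)^\gamma)$ for large $R$, such that $\cN_2\cap M^\phi(\mu)$ is not dense in $M^\phi(\mu)$.
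  \end{enumerate}
\end{theorem}

Part (i) is proved in Subsections~\ref{sub:unique} and~\ref{sub:dense}, and part (ii) in Subsection~\ref{sub:null}.

\begin{remark}
  By (i), shallow networks are dense in $L^p(\Omega)$, $1\le p<\infty$, for every Borel set $\Omega\subset\R^2$ that meets each strip in finite area. The same holds with any polynomial weight. An example is the region between the curves $y=x^3$ and $y=2x^3$.

  The failure in (ii) is specific to one hidden layer. The functions $\varrho(1-\sum_i|z_i-c_i|/r)$ have two hidden layers and compact support. By mollification and Riemann sums, their span is dense in $M^\phi(\mu)$ for every locally finite $\mu$.
\end{remark}

\subsection{Uniqueness at Polynomial Growth}\label{sub:unique}

In this subsection we prove the following result. A signed Radon measure is only required to have finite variation on compact sets.

\begin{proposition}\label{prop:unique}
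  Let $\sigma$ be a signed Radon measure on $\R^2$ such that $|\sigma|$ is slab-finite and $|\sigma|(B_R)$ is bounded by a polynomial in $R$. If the image of $\sigma$ under $z\mapsto\theta\cdot z$ vanishes for every unit vector $\theta$, then $\sigma=0$.
\end{proposition}

Fix an integer $n\ge1$ with $\int(1+|z|)^{-n}\dd|\sigma|<\infty$, and put $k:=(n+2)^2$. We write $z=(x,y)$ and $S_{a,s}:=\{|y-ax|<s\}$. The hypotheses are invariant under the shears $(x,y)\mapsto(x,y-ex)$ and the reflection $x\mapsto-x$, which translate and reflect the slope $a$.

We first define the Radon transform as a distribution in $a$. For a function $\psi$ on $\R$, let $\hat\psi(\tau):=\int\psi(t)e^{-i\tau t}\dd t$ and $\|\psi\|_*:=\|\hat\psi\|_{W^{n,1}}+\|\tau^{-n}\hat\psi\|_{L^1}$. For $\omega\in C^n(\R)$ supported in $[-A,A]$, we have
\begin{equation}\label{eq:kernel}
  \Big|\int\omega(a)\psi(y-ax)\dd a\Big|\le C_A\|\omega\|_{C^n}\|\psi\|_*(1+|z|)^{-n}.
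\end{equation}
Indeed, if $|y|\ge2A|x|$ or $|x|\le1$, use $|\psi(t)|\le C\|\psi\|_*(1+|t|)^{-n}$. Otherwise integrate by parts $n$ times, using that $\psi$ has an $n$-th primitive bounded by $\|\psi\|_*$. Hence
\begin{equation}\label{eq:F}
  \langle F_\psi,\omega\rangle:=\int\Big(\int\omega(a)\psi(y-ax)\dd a\Big)\dd\sigma(z)
\end{equation}
defines a distribution of order at most $n$, which depends continuously on $\psi$. The two integrals cannot be interchanged in general, so it is not clear that $F_\psi=0$.

Let $\cD_s$ be the set of real $\psi\in C_c^\infty(-s,s)$ whose moments of order less than $k$ vanish. These are the $k$-th derivatives of real functions in $C_c^\infty(-s,s)$. Put
\begin{equation*}
  E_s:=\overline{\textstyle\bigcup_{\psi\in\cD_s}\supp F_\psi},\qquad E:=\overline{\textstyle\bigcup_{s>0}E_s}.
\end{equation*}
Our goal is $E=\emptyset$.

Let $\mathcal B$ be the set of $\psi$ with $\hat\psi\in C_c^\infty(\R\setminus\{0\})$, and let $L$ be the Fourier multiplier with symbol $\log|\tau|$. Every element of $\mathcal B$ is the $k$-th derivative of a Schwartz function, so its real and imaginary parts are $\|\cdot\|_*$-limits of elements of $\bigcup_s\cD_s$. Conversely, if $\psi\in\cD_s$, then $\hat\psi$ vanishes to order $k>n$ at the origin, so $\psi$ and $L\psi$ are $\|\cdot\|_*$-limits of elements of $\mathcal B$. Therefore
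\begin{equation}\label{eq:EB}
  E=\overline{\textstyle\bigcup_{\psi\in\mathcal B}\supp F_\psi},\qquad\text{and}\qquad\supp F_{L\psi}\subset E\quad\text{for }\psi\in\cD_s.
\end{equation}
The Fourier transform of $\sigma$, written as
\begin{equation*}
  \Sigma(\Phi):=\int\Big(\iint\Phi(\xi,\tau)e^{i(\xi x+\tau y)}\dd\xi\dd\tau\Big)\dd\sigma(z),
\end{equation*}
is continuous on $W^{n,1}(\R^2)$. For $\psi\in\mathcal B$ and $\omega\in C_c^\infty(\R)$, the substitution $\xi=-a\tau$ gives
\begin{equation}\label{eq:slice}
  \Sigma\big(\omega(-\xi/\tau)\hat\psi(\tau)/|\tau|\big)=2\pi\langle F_\psi,\omega\rangle.
\end{equation}
Sums of tensor products are dense among the test functions of $(a,\tau)$. Thus
\begin{equation}\label{eq:spectrum}
  \Sigma=0\quad\text{on the open set }\{(\xi,\tau):\tau\ne0,\ -\xi/\tau\notin E\}.
\end{equation}

Finally, $a\mapsto|\sigma|(S_{a,s})$ is finite and, by Fatou's lemma, lower semicontinuous. Baire's theorem yields the following.
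\begin{itemize}
  \item[(B)] If $s>0$ and an open set $O$ meets a closed set $E'\subset\R$, then $O$ contains a compact interval $[\alpha,\beta]$ whose interior meets $E'$ and such that $|\sigma|(S_{a,s})$ is bounded on $E'\cap[\alpha,\beta]$.
\end{itemize}

The next lemma describes $F_\psi$ on such an interval. Let $s\ge1$, let $Z\subset\R$ be compact with $I:=(\min Z,\max Z)\ne\emptyset$, and suppose that
\begin{equation}\label{eq:Z}
  E_s\cap I\subset Z,\qquad M:=\sup_{a\in Z}|\sigma|(S_{a,s})<\infty.
\end{equation}
The components $J$ of $I\setminus Z$ are called \emph{gaps}. We partition the plane into the sets
\begin{equation*}
  A_0:=\bigcup_{a\in Z}S_{a,s},\qquad A_J:=\{z\notin A_0:x\ne0,\ y/x\in J\},
\end{equation*}
and the remainder $A_\infty$. For fixed $\psi\in\cD_s$, let $F_J$ be defined by \eqref{eq:F} with $\sigma$ restricted to $A_J$.

\begin{lemma}\label{lem:structure}
  Under \eqref{eq:Z}, the following statements hold with $C$ independent of $J$.
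  \begin{enumerate}
    \item[(a)] $|\sigma|(A_0\cap S_{a,s})\le2M$ for all $a\in I$.
    \item[(b)] There is a bounded function $f$ such that $F_J=T_J-f\one_J$, where
    \begin{equation*}
      \langle T_J,\omega\rangle=\sum_{e\in\partial J}\sum_{j=0}^nc_{J,e,j}\,\omega^{(j)}(e),\qquad|c_{J,e,j}|\le C|J|^{j+1}.
    \end{equation*}
    Moreover, $F_\psi=\sum_JT_J$ on $I$.
    \item[(c)] $|\langle F_J,\omega\rangle|\le C\sum_{j=1}^n|J|^{j+1}\sup_J|\omega^{(j)}|$ for all $\omega\in C^n(\R)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For each $z$, the set $I_z:=\{a:z\in S_{a,s}\}$ is an interval, and it meets $Z$ exactly when $z\in A_0$. If $I_z$ meets both $Z$ and a gap, it contains an endpoint of that gap. This proves (a).

  By (a), the function $f(a):=\int_{A_0}\psi(y-ax)\dd\sigma$ is bounded on $I$. It vanishes on $Z$ by the hypothesis on $\sigma$. If $z\in A_\infty$, then $I_z$ misses $I$. If $z\in A_J$, then $I_z\subset J$. Fubini's theorem on $A_0$, together with \eqref{eq:kernel}, therefore gives $F_\psi=f+\sum_JF_J$ on $I$. Each $F_J$ has order at most $n$, is supported in $\bar J$, and annihilates the polynomials of degree less than $k$.

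  Since $F_\psi=0$ on $J$, the distribution $T_J:=F_J+f\one_J$ is supported in $\partial J$. It thus has the stated form, and $F_\psi=\sum_JT_J$ on $I$. Let $P$ be the polynomial of degree at most $2n+1<k$ with $P^{(j)}(e)=1$ whose other derivatives of orders $0,\dots,n$ vanish on $\partial J$. By scaling, $|P|\le C|J|^j$ on $J$. Hence $c_{J,e,j}=\langle T_J,P\rangle=\int_JfP$ obeys the bound in (b). For (c), subtract from $\omega$ its value at a point of $J$ and apply (b).
\end{proof}

It remains to remove the point masses $T_J$. We first show that the width $s$ plays no role.

\begin{lemma}\label{lem:width}
  $E=E_1$.
\end{lemma}

\begin{proof}
  Suppose that $E_s\not\subset E_1$ for some $s>1$. Apply (B) with $E'=E_s$ and $O=\R\setminus E_1$, and set $Z:=(E_s\cap[\alpha,\beta])\cup\{\alpha,\beta\}$. Then \eqref{eq:Z} holds. Fix $\psi\in\cD_s$, an endpoint $e\in I$ of a gap, and $0\le j\le n$. Let $c$ be the sum of $c_{J,e,j}$ over the one or two gaps ending at $e$. We show that $c=0$. By Lemma~\ref{lem:structure}(b), this gives $F_\psi=0$ on $I$, contradicting $I\cap E_s\ne\emptyset$.

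  Step~1: Assume that $e=0$. If $0$ is isolated in $Z$, let $r\downarrow0$ freely. Otherwise let $r\downarrow0$ through the numbers $|e'|$ with $e'\in Z\setminus\{0\}$. For small $r$, every gap with an endpoint in $(-r,r)\setminus\{0\}$ then lies in $(-r,r)$. Let $m\ge k$, let $\vartheta_m$ be the cutoff from (A1) in Appendix~\ref{sec:app}, and put $\omega(a):=a^j\vartheta_m(a/r)$. Lemma~\ref{lem:structure}(b) yields
  \begin{equation}\label{eq:isolate}
    \langle F_\psi,\omega\rangle=j!\,c+O(m^nr).
  \end{equation}

  Step~2: Let $P$ be the polynomial of degree less than $m$ for which $P\vartheta_1$ and $\psi$ have the same moments of order less than $m$. From $\int P^2\vartheta_1=\int P\psi$ and (A2) we get $\|P\vartheta_1\|_\infty\le C^m$. Since $P\vartheta_1\in\cD_1$ and $I\cap E_1=\emptyset$, we may replace $\psi$ by $\tilde\psi:=\psi-P\vartheta_1$. Thus
  \begin{equation*}
    \langle F_\psi,\omega\rangle=\int K\dd\sigma,\qquad K(z):=\int\omega(a)\tilde\psi(y-ax)\dd a.
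  \end{equation*}
  There is a constant $A\ge\max\{2,s\}$, independent of $m$ and $r$, such that
  \begin{equation*}
    |K|\le2rA^m\quad\text{everywhere},\qquad|K(z)|\le\big(A/(r|x|)\big)^m\quad\text{for }|x|\ge1.
  \end{equation*}
  For the second bound, write $K(z)=|x|^{-1}\int\omega((y-u)/x)\tilde\psi(u)\dd u$, expand $\omega$ in $u$ to order $m$, and use the vanishing moments of $\tilde\psi$ and $\|\omega^{(m)}\|_\infty/m!\le(C/r)^m$.

  Step~3: Put $t:=2A^{2n+2}$ and choose $m$ with $A^m\le r^{-1/2}<A^{m+1}$. If $|y|\ge t$ and $K(z)\ne0$, then $r|x|\ge|y|/2\ge t/2$, and in particular $1+|z|\le C|x|$. We use the first bound on $S_{0,t}$ and the second elsewhere, and obtain
  \begin{equation*}
    |\langle F_\psi,\omega\rangle|\le2r^{1/2}|\sigma|(S_{0,t})+CA^{-(2n+1)(m-n)}r^{-n}=O(r^{1/2}).
  \end{equation*}
  As $m=O(\log(1/r))$, \eqref{eq:isolate} gives $c=0$.
\end{proof}

\begin{lemma}\label{lem:isolated}
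  $E$ has no isolated points.
\end{lemma}

\begin{proof}
  After a shear, suppose that $E\cap[-c,c]=\{0\}$ with $c>0$. Let $\vartheta:=\vartheta_1$, $\Psi\in C_c^\infty(\R)$ and $0\le j\le n$, and set
  \begin{equation*}
    \Phi:=\xi^j\vartheta\big(\xi/(c\tau)\big)\tau^k\hat\Psi(\tau),\qquad\Phi_r:=\xi^j\vartheta(\xi/r)\tau^k\hat\Psi(\tau).
  \end{equation*}
  The inverse Fourier transform of $\Phi_r$ is $O(r)$ and is supported in a fixed horizontal strip. Hence $\Sigma(\Phi_r)\to0$ as $r\downarrow0$.

  Split $\Phi-\Phi_r$ by means of $\zeta:=\vartheta(c\tau/(2r))$. The Schwartz function $(1-\zeta)(\Phi-\Phi_r)$ is supported in $\{0<|\xi|<c|\tau|\}$, so $\Sigma$ annihilates it by \eqref{eq:spectrum}. The function $\zeta(\Phi-\Phi_r)$ is supported in a ball of radius $O(r)$, and its derivatives up to order $n$ are $O(r^{k-n})$. Letting $r\downarrow0$ gives $\Sigma(\Phi)=0$.

  By continuity this extends to all Schwartz functions $\Psi$. Then \eqref{eq:slice} shows that $\langle F_\psi,a^j\vartheta(a/c)\rangle=0$ for all $\psi\in\mathcal B$ and $j\le n$. On $(-c,c)$ the distribution $F_\psi$ has order at most $n$ and is supported at $0$, so it vanishes there. This contradicts \eqref{eq:EB}.
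\end{proof}

A point mass at a non-isolated endpoint will be detected from the other side of that endpoint by the nonlocal profile $L\psi$.

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
  It suffices to prove that $E=\emptyset$. Indeed, \eqref{eq:spectrum} and its analogue with $x$ and $y$ exchanged then show that $\Sigma$ is supported at the origin. So $\sigma$ has a polynomial density, which vanishes because $|\sigma|$ is slab-finite.

  Suppose that $E\ne\emptyset$. By Lemmas~\ref{lem:width} and~\ref{lem:isolated}, the set $E=E_1$ is perfect. It contains no interval, for otherwise (B) and Lemma~\ref{lem:structure}(b), applied with no gaps, would make all $F_\psi$, $\psi\in\cD_1$, vanish on a subinterval. By (B), we can thus intersect $E$ with an interval whose endpoints lie outside $E$ and obtain a nonempty compact perfect set $Z$ satisfying \eqref{eq:Z} with $s=1$. Distinct gaps have disjoint closures, and these lie in $I$.

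  Fix $\psi\in\cD_1$ with $F_\psi\ne0$ on $I$. Let $p\le n$ be the largest index for which some $c_{J,e,p}$ is nonzero. After a shear, a reflection and multiplication of $\psi$ by a constant, we may assume that $0$ is the right endpoint of a gap $J_0$ and that $c_{J_0,0,p}=-2/p!$. From now on $r\downarrow0$ through points of $Z$. A gap is called \emph{inner} if it lies in $(0,r)$. All other gaps miss $(0,r)$.

  Step~1: \emph{The gaps that are not inner.} Away from the origin, $L$ has the convolution kernel $-1/(2|t|)$. In particular, $|L\psi(t)|\le C(1+|t|)^{-k-1}$. For $x\ne0$, the function $\psi_z(a):=\psi(y-ax)$ satisfies
  \begin{equation}\label{eq:log}
    (L\psi)(y-ax)=(L\psi_z)(a)-\psi_z(a)\log|x|.
  \end{equation}
  If $z\in A_J$, then $\psi_z$ is supported in $J$. For $a\in I\setminus\bar J$ we therefore have
  \begin{equation}\label{eq:uJ}
    u_J(a):=\int_{A_J}(L\psi)(y-ax)\dd\sigma=-\tfrac12\big\langle F_J,|a-\cdot|^{-1}\big\rangle,\qquad|u_J(a)|\le\frac{C|J|}{\dist(a,J)^{p+1}},
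  \end{equation}
  by Lemma~\ref{lem:structure}(b) and the choice of $p$. Let $u$ be the sum of the $u_J$ over all gaps that are not inner. We claim that, uniformly in $a\in(0,r)$,
  \begin{equation}\label{eq:u}
    |u(a)-a^{-p-1}|\le o(1)\big(a^{-p-1}+(r-a)^{-p-1}\big).
  \end{equation}
  Indeed, $u_{J_0}(a)=a^{-p-1}(1+o(1))$, and the gaps to the left of $J_0$ contribute $O(1)$. For any fixed positive $\delta\in Z$, the gaps in $(r,\delta)$ contribute at most $C\delta(r-a)^{-p-1}$, and those to the right of $\delta$ contribute $O(1)$. Since $\delta$ can be arbitrarily small, \eqref{eq:u} follows.

  Step~2: \emph{The sets $A_0$ and $A_\infty$.} Put $v(a):=\int_{A_0\cup A_\infty}|(L\psi)(y-ax)|\dd|\sigma|$. We claim that
  \begin{equation}\label{eq:v}
    \int_0^rv(a)\dd a\le Cr\log(1/r).
  \end{equation}
  Fix $\delta>0$ with $[-2\delta,2\delta]\subset I$, and let $\Gamma:=\{|x|\ge1/\delta,\ |y|\le\delta|x|\}$. This set misses $A_\infty$. Outside $\Gamma$, the function $w(z):=\int_0^r|(L\psi)(y-ax)|\dd a$ is at most $Cr(1+|z|)^{-n}$. On $\Gamma$,
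  \begin{equation*}
    w(z)\le C\min\Big\{\frac1{|x|},\frac r{1+|y|}\Big\}\le C\int_I\min\Big\{1,\frac r{|a|}\Big\}\one_{S_{a,1}}(z)\dd a.
  \end{equation*}
  The first inequality follows from $w\le C\min\{r,1/|x|\}$ and, if $|y|\ge2r|x|$, from the decay of $L\psi$. The second holds because $\{a:z\in S_{a,1}\}$ has length $2/|x|$ and lies in $\{|a|\le(1+|y|)/|x|\}\subset I$. Integrating and using Lemma~\ref{lem:structure}(a) proves \eqref{eq:v}.

  Now let $\lambda:=r^{1/(n+3)}$, and let $\mathcal G$ be the set of gaps meeting $(0,r/2)$. We reach a contradiction for small $r$ in each of two cases.

  Step~3: \emph{The case $\sum_{J\in\mathcal G}|J|\le4\lambda r$.} Put $T:=1/(200\lambda)$. The points within distance $T|J|$ of some $J\in\mathcal G$ form a set of measure at most $12T\lambda r<r/16$. By \eqref{eq:v}, there is an $a\in(r/8,r/4)$ outside this set with $v(a)\le C\log(1/r)$. The hypothesis on $\sigma$ gives
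  \begin{equation}\label{eq:pointwise}
    \int_{S_{a,T}}(L\psi)(y-ax)\dd\sigma=0.
  \end{equation}
  On $A_J$ we have $|x|\ge2/|J|$ and $|y-ax|\ge|x|\dist(a,J)$. Hence $A_J$ misses $S_{a,T}$ for $J\in\mathcal G$. For $J\notin\mathcal G$ we have $|y-ax|\ge r|x|/8\ge cr(1+|z|)$ on $A_J$. Dropping the restriction to $S_{a,T}$ on all these sets $A_J$ thus changes \eqref{eq:pointwise} by at most $CT^{n-k-1}r^{-n}$. This is bounded, since $k+1-n\ge n(n+3)$. By \eqref{eq:uJ}, the inner gaps outside $\mathcal G$ contribute $O(r^{-p})$. Consequently
  \begin{equation*}
    |u(a)|\le C\log(1/r)+Cr^{-p},
  \end{equation*}
  which contradicts \eqref{eq:u}.

  Step~4: \emph{The case $\sum_{J\in\mathcal G}|J|>4\lambda r$.} For inner gaps $J$ and $J'$, put
  \begin{equation*}
    \rho(J,J'):=\frac{|J'|}{|J|+\dist(J,J')}.
  \end{equation*}
  Call $J\in\mathcal G$ \emph{good} if $\rho(J,J')\le1/\lambda$ for all inner $J'$. Every other $J\in\mathcal G$ lies outside some inner $J'$ and within distance $\lambda|J'|$ of it. Hence the good gaps have total length at least $2\lambda r$.

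  Let $q$ be the probability density proportional to $(t(1-t))^{n+2}\one_{[0,1]}(t)$. For $J=(\alpha,\alpha+|J|)$ define
  \begin{equation*}
    q_J(a):=\frac1{|J|}q\Big(\frac{a-\alpha}{|J|}\Big),\qquad\tilde q_J(a):=\frac1{|J|}(Lq)\Big(\frac{a-\alpha}{|J|}\Big)=Lq_J(a)+q_J(a)\log|J|.
  \end{equation*}
  Then $\tilde q_J\in C^n(\R)$ and $|\tilde q_J^{(j)}(a)|\le C(|J|+\dist(a,J))^{-j-1}$ for $j\le n$.

  If $z\in A_{J'}$ for any gap $J'$, then $\int q_J\psi_z=0$. For $J'\ne J$ the supports are disjoint, and for $J'=J$ the function $q_J$ is a polynomial of degree $2n+4<k$ on $\supp\psi_z$. By \eqref{eq:log} and the symmetry of $L$, it follows that
  \begin{equation*}
    \int q_J(a)(L\psi)(y-ax)\dd a=\int\tilde q_J(a)\psi_z(a)\dd a,\qquad z\in A_{J'}.
  \end{equation*}
  Since $q_J$ is a $C^n$-limit of test functions in $J$, \eqref{eq:EB} gives $\langle F_{L\psi},q_J\rangle=0$. We split this identity according to the partition of the plane and use Lemma~\ref{lem:structure}(c). For good $J$ this yields
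  \begin{equation}\label{eq:gap}
    \int q_Ju\le\int q_Jv+\sum_{J'\text{ inner}}|\langle F_{J'},\tilde q_J\rangle|\le\frac C{|J|}\int_Jv+C\lambda^{1-n}\sum_{J'\text{ inner}}\rho(J,J')^2.
  \end{equation}

  We have $\int q_J(a)(r-a)^{-p-1}\dd a\le Cr^{-p-1}$. If $|J|\le r/4$, this holds because $r-a\ge r/4$ on $J$. Otherwise it holds because $q$ vanishes to order $n+2$ at $1$. By \eqref{eq:u}, the left-hand side of \eqref{eq:gap} is therefore at least $\frac12r^{-p-1}\ge1/(2r)$. Moreover, for each inner $J'$,
  \begin{equation*}
    \sum_{J\text{ good}}|J|\rho(J,J')^2\le\int_\R\frac{|J'|^2\dd a}{\max\{\dist(a,J'),\lambda|J'|\}^2}\le\frac{5|J'|}{\lambda^2}.
  \end{equation*}
  Multiplying \eqref{eq:gap} by $|J|$, summing over the good gaps and using \eqref{eq:v}, we arrive at
  \begin{equation*}
    \lambda\le Cr\log(1/r)+Cr\lambda^{-n-1}=O(\lambda^2).
  \end{equation*}
  This is false for small $r$, and the proof is complete.
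\end{proof}

\subsection{Density of Shallow Networks}\label{sub:dense}

We now apply the Hahn--Banach argument of Cybenko \cite{Cyb89}, in a form that also serves in Section~\ref{sec:robust}.

\begin{proposition}\label{prop:dense}
  Let $\|\cdot\|$ be a monotone seminorm on $\R^d$ satisfying \textup{(G)}. Suppose that $\|\one_S\|<\infty$ and $\lim_{R\to\infty}\|\one_{S\setminus B_R}\|=0$ for every slab $S$. Then $\inf_{\eta\in\cR_d}\|f-\eta\|=0$ for every $f\in C_c(\R^d)$.
\end{proposition}

\begin{proof}
  Let $\Lambda$ be a linear functional on $C_c(\R^d)+\cR_d$ that vanishes on $\cR_d$ and satisfies $|\Lambda f|\le\|f\|$. On $C_c(\R^d)$ it is given by a signed Radon measure $\sigma$, with $|\sigma|(O)\le\|\one_O\|$ for open sets $O$. We have to show that $\sigma=0$.

  Each $\eta\in\cR_d$ is the limit of compactly supported continuous truncations, both for $\|\cdot\|$ and in $L^1(|\sigma|)$. Hence $\int\eta\dd\sigma=\Lambda\eta=0$, so all one-dimensional projections of $\sigma$ vanish. By (G) and Proposition~\ref{prop:unique}, the image of $\sigma$ under $z\mapsto(\theta_0\cdot z,\theta\cdot z)$ vanishes for every unit vector $\theta\perp\theta_0$. The restriction of $\sigma$ to $S(\theta_0,t)$ is therefore a finite measure with zero Fourier transform. As $t$ is arbitrary, $\sigma=0$.
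\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
  By \eqref{eq:indicator}, Proposition~\ref{prop:dense} applies to $N_{\phi,\mu}$, and $C_c(\R^d)$ is dense in $M^\phi(\mu)$.
\end{proof}

\subsection{Failure at Quasi-Polynomial Growth}\label{sub:null}

In this subsection we construct the function that will annihilate all integrable shallow networks.

\begin{proposition}\label{prop:null}
  For every $\gamma>3$ there is a real function $h\in C^\infty(\R^2)$ with $h(0)=1$ such that
  \begin{enumerate}
    \item[(i)] $|h(z)|\le\exp((\log|z|)^\gamma)$ for large $|z|$;
    \item[(ii)] $(1+|z|)^3h(z)$ is bounded on every strip;
    \item[(iii)] the integral of $h$ over every line is zero.
  \end{enumerate}
\end{proposition}

Fix $0<\epsilon<1/8$ with $3+9\epsilon<\gamma$. Let $G$ be the Gevrey class of those $g\in C_c^\infty(\R)$ for which $\|g^{(j)}\|_\infty\le A^jj^{(1+\epsilon)j}$ for some $A$ and all $j\ge1$. A \emph{vertical wave} is a function
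\begin{equation*}
  V(x,y)=\sum_{j=0}^Ky^jg_j(x),\qquad g_j\in G,
\end{equation*}
whose integral over every non-vertical line vanishes. \emph{Horizontal waves} are defined by exchanging $x$ and $y$. We cancel a vertical wave near its axis by horizontal waves, cancel these by vertical waves, and so on.

Let $\chi_m$ and $\psi_m=\chi_{m+1}-\chi_m$ be the cutoffs of Lemma~\ref{lem:cutoff}. Here they are functions of $y$.

\begin{lemma}\label{lem:cancel}
  Let $V$ be a vertical wave. For every large $m$ there is a horizontal wave $u_m$, supported in $\{e^{m/2}\le|y|\le e^{2m}\}$, such that
  \begin{enumerate}
    \item[(a)] $|u_m+\psi_mV|\le e^{-8m}$ for $|x|\le m^\epsilon$;
    \item[(b)] $|u_m|\le e^{-8m}$ for $m^{-\epsilon}|y|\le|x|\le m^\epsilon|y|$;
    \item[(c)] $|u_m(z)|\le e^{-m}\exp((\log|z|)^{3+9\epsilon})$ on its support.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Constants may depend on $V$. Apply (A3) with $m$ derivatives on $[-m^\epsilon,m^\epsilon]$. This gives polynomials $P_j$ of degree at most $N:=\lceil m^{1+3\epsilon}\rceil$ with
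  \begin{equation*}
    |P_j(x)-g_j(x)|\le(Cm^{-\epsilon})^m\le e^{-(2K+10)m}\qquad\text{for }|x|\le m^\epsilon.
  \end{equation*}
  By (A2), $|P_j(x)|\le C(2+2|x|)^N$ on $\R$. With $D:=\lceil m^{2+8\epsilon}\rceil$, define
  \begin{equation*}
    q(t):=(1-m^{-2\epsilon}t^2)^D,\qquad Q:=1-(1-q)^{4K+20},\qquad u_m:=-\psi_m(y)\,Q(x/y)\sum_{j=0}^Ky^jP_j(x).
  \end{equation*}
  The function $u_m$ is a polynomial in $x$ with coefficients in $G$. On a line $x=cy+b$ it equals $\psi_m(y)$ times a Laurent polynomial in $y$ whose exponents have absolute value less than $m^3$. Its integral vanishes by Lemma~\ref{lem:cutoff}, so $u_m$ is a horizontal wave.

  It remains to estimate $u_m$ for $e^{m/2}\le|y|\le e^{2m}$. In the region (a) we have $0\le1-q(x/y)\le De^{-m}\le e^{-m/2}$. Hence $|1-Q(x/y)|\le e^{-(2K+10)m}$ and $|u_m+\psi_mV|\le Cme^{-10m}$. In the region (b) we have $0\le Q(x/y)\le Cq(x/y)\le C\exp(-m^{2+4\epsilon})$, while the other factors are at most $\exp(Cm^{2+3\epsilon})$. Finally, the degrees of the polynomials give $|u_m(z)|\le\exp(Cm^{2+8\epsilon}\log|z|)$, and $m\le2\log|z|$. For large $m$, these bounds imply (a), (b) and (c).
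\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
  We build a tree of waves. Its root is the vertical wave $g(x)$, where $g\in G$, $g(0)=1$ and $\int g=0$. The children of a vertical wave $V$ are the waves $u_{V,m}$ from Lemma~\ref{lem:cancel} with $m\ge m(V)$, where the threshold $m(V)$ is large and exceeds the degree of $V$ in $y$. Horizontal waves are treated symmetrically. We call $m$ the \emph{index} of $u_{V,m}$.

  Reserve a separate infinite set of integers for each of the countably many possible positions in the tree, and choose the thresholds from these sets. They are then pairwise distinct, so at most $m$ waves have index $m$. Let $h$ be the sum of all waves in the tree. The sum is locally finite, so $h$ is smooth, and $h(0)=g(0)=1$. Since $\sum_mme^{-m}<\infty$, (c) implies (i).

  Consider a strip that is parallel to neither axis. It meets the support of each wave in a bounded set. For all but finitely many waves, (b) applies on this set and bounds the wave by $e^{-8m}\le Ce^{-2m}(1+|z|)^{-3}$. This proves (ii) for the strip. Termwise integration proves (iii) for the lines in it.

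  For a vertical strip, we regroup the sum. Since $\sum_{m\ge m(V)}\psi_m=1-\chi_{m(V)}$,
  \begin{equation*}
    h=\sum_{V\text{ vertical}}\Big(\chi_{m(V)}V+\sum_{m\ge m(V)}(u_{V,m}+\psi_mV)\Big).
  \end{equation*}
  Only finitely many vertical waves are nonzero on the strip. Each term $\chi_{m(V)}V$ or $u_{V,m}+\psi_mV$ has bounded support in the strip. Each has integral zero over every vertical line, by Lemma~\ref{lem:cutoff} and because $u_{V,m}$ is a horizontal wave. All but finitely many of the terms $u_{V,m}+\psi_mV$ obey (a) on the whole strip, so (ii) and (iii) follow as before.

  For a horizontal strip, group each horizontal wave with its children. Only the root is left over, and it has bounded support in the strip and integral zero over horizontal lines.
\end{proof}

We also need to know which shallow networks are integrable.

\begin{lemma}\label{lem:integrable}
  If $\mu\ge(1+|z|)^{-2}\dd z$, then $\cN_2\cap M^\phi(\mu)\subset\cR_2$.
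\end{lemma}

\begin{proof}
  Write $\eta\in\cN_2\cap M^\phi(\mu)$ as $\sum_ig_i(\theta_i\cdot z)$ with pairwise non-parallel $\theta_i$, where $g_i$ is piecewise affine and equals an affine function $\ell_i^\pm$ near $\pm\infty$. The lines $\theta_i^\perp$ divide the plane into open sectors. Far out in any closed subsector, $\eta$ agrees with the affine function $\sum_i\ell_i^\pm(\theta_i\cdot z)$, the signs being determined by the sector. This function must vanish, since every open sector has infinite $\mu$-measure. Comparing two sectors adjacent along $\theta_i^\perp$ gives $\ell_i^+=\ell_i^-$. Hence $\eta=\sum_i(g_i-\ell_i^+)(\theta_i\cdot z)\in\cR_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
  Take $h$ from Proposition~\ref{prop:null} for some exponent in $(3,\gamma)$, and put
  \begin{equation*}
    w:=(1+|z|)^{-3},\qquad U:=\max\{1,|h|/w\},\qquad\mathrm d\mu:=\Big(\frac w{\phi(1/U)}+(1+|z|)^{-2}\Big)\dd z.
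  \end{equation*}
  The function $U$ is bounded on every strip, so $\mu$ is slab-finite. Convexity of $\phi$ gives $N_{\phi,\mu}(\one_{B_R})\le CR^2\sup_{B_R}U$ for $R\ge1$, which implies the asserted growth.

  Convexity also gives $|f|U\le1+\phi(f)/\phi(1/U)$. Multiplying by $w$ and integrating, we see that $\int|fh|\dd z\le\int w\dd z+1$ whenever $N_{\phi,\mu}(f)<1$. Thus $f\mapsto\int fh\dd z$ is a nonzero continuous functional on $M^\phi(\mu)$. By Proposition~\ref{prop:null} and Fubini's theorem it vanishes on $\cR_2$, and hence on $\cN_2\cap M^\phi(\mu)$ by Lemma~\ref{lem:integrable}.
\end{proof}

\begin{remark}
  In Theorem~\ref{thm:main}(i), slab-finiteness cannot be waived even in one direction. Let $\mu$ have density $(1+|z|)^{-2}+\one_{\{|x|<1\}}$, so that only vertical strips can have infinite mass. A shallow network in $L^1(\mu)$ lies in $\cR_2$. Its ridge component depending on $x$ alone must vanish for $|x|<1$, because all other components are integrable. The network is therefore annihilated by $g(x)\dd x\dd y$ for every $g\in C_c(-1,1)$ with $\int g=0$.
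\end{remark}

\section{Distributionally Robust Approximation with Unbounded Mass}\label{sec:robust}

The weakly compact families of \cite{CP25} have bounded total mass. We now impose weak compactness only slab by slab. As there, it refers to the topology of setwise convergence. A set of finite measures is relatively weakly compact if and only if it is bounded and uniformly absolutely continuous with respect to some finite measure \cite[Theorem~4.7.25]{Bog07}.

Call a family $\mathcal M$ of Borel measures on $\R^d$ \emph{slabwise weakly compact} if its restrictions to any one slab form a relatively weakly compact set of finite measures. We write $\|f\|_{\mathcal M}:=\sup_{\nu\in\mathcal M}\|f\|_{L^1(\nu)}$.

\begin{theorem}[Robust Approximation by Shallow Networks]\label{thm:robust}
  Let $\mathcal M$ be slabwise weakly compact, and suppose that $\|\cdot\|_{\mathcal M}$ satisfies \textup{(G)}. Let $f$ be a Borel function with
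  \begin{equation*}
    \lim_{R\to\infty}\big\|f\one_{\{|f(z)|+|z|>R\}}\big\|_{\mathcal M}=0.
  \end{equation*}
  Then for every $\epsilon>0$ there is an $\eta\in\cN_d$ with $\sup_{\nu\in\mathcal M}\|f-\eta\|_{L^1(\nu)}<\epsilon$.

  For every $\gamma>3$, the conclusion fails for some $f\in C_c(\R^2)$ and some slabwise weakly compact family of compactly supported finite measures with $\|\one_{B_R}\|_{\mathcal M}\le\exp((\log R)^\gamma)$ for large $R$.
\end{theorem}

\begin{proof}
  By truncation, we may assume that $f$ is bounded and has bounded support. Choose a slab containing this support, and a finite measure with respect to which $\mathcal M$ is uniformly absolutely continuous on the slab. Lusin's theorem for that measure shows that $f$ is a $\|\cdot\|_{\mathcal M}$-limit of functions in $C_c(\R^d)$. Uniform absolute continuity also gives $\|\one_{S\setminus B_R}\|_{\mathcal M}\to0$ for each slab $S$. Hence Proposition~\ref{prop:dense} applies.

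  For the second assertion, take $\mu$ from Theorem~\ref{thm:main}(ii) with $\phi(t)=|t|$, and let $\mathcal M:=\{\one_{B_R}\mu:R>0\}$. Then $\|\cdot\|_{\mathcal M}$ is the norm of $L^1(\mu)$.
\end{proof}

\appendix
\section{Essentials on Polynomials and Cutoff Functions}\label{sec:app}

The following standard facts were used above.
\begin{enumerate}
  \item[(A1)] There are even functions $\vartheta_m\in C_c^\infty(-1,1)$, $m\ge1$, with $0\le\vartheta_m\le1$, with $\vartheta_m=1$ on $[-\frac12,\frac12]$, and with $|\vartheta_m^{(j)}|\le(Cm)^j$ for $j\le m$; see \cite[Section~1.4]{Hor90}.
  \item[(A2)] A polynomial $P$ of degree at most $m$ satisfies Chebyshev's bound $|P(x)|\le(2|x|)^m\max_{[-1,1]}|P|$ for $|x|\ge1$. Together with the expansion in Legendre polynomials, this gives $\max_{[-s,s]}|P|\le C_s^{m+1}\|P\|_{L^2(-1/2,1/2)}$.
  \item[(A3)] If $g\in C^j[-s,s]$ and $N\ge2j$, then some polynomial of degree at most $N$ approximates $g$ on $[-s,s]$ within $(\pi s/N)^j\|g^{(j)}\|_\infty$. This is Jackson's theorem; see \cite[Chapter~4]{Che66}.
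  \item[(A4)] The Gevrey class of order $1+\epsilon$ contains bump functions and is stable under multiplication by, and composition with, real-analytic functions; see \cite[Section~1.4]{Rod93}.
\end{enumerate}

Lastly, we construct the cutoffs of Subsection~\ref{sub:null}. They have many vanishing moments, of both positive and negative order, and yet stay small.

\begin{lemma}\label{lem:cutoff}
  For all large $m$ there are even functions $\chi_m\in G$ with $|\chi_m|\le m$ and $\chi_m(y)=1$ for $|y|\le e^{m/2}$, such that $\psi_m:=\chi_{m+1}-\chi_m$ is supported in $\{e^{m/2}\le|y|\le e^{2m}\}$ and, for integers $j$,
  \begin{equation*}
    \int y^j\chi_m(y)\dd y=0\quad\text{if }0\le j<m^3,\qquad\int y^j\psi_m(y)\dd y=0\quad\text{if }|j|<m^3.
  \end{equation*}
\end{lemma}

\begin{proof}
  Take $\beta\in G$ supported in $[-1,1]$ with $\int\beta=1$, and define $\kappa_m$ by
  \begin{equation*}
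    \hat\kappa_m(\tau):=\hat\beta(\tau)\prod_{l=1}^{m^3}\Big(1+\frac{\tau^2}{l^2}\Big)\Big(\frac{\sin(2\tau/l)}{2\tau/l}\Big)^2.
  \end{equation*}
  The $l$-th factor is the Fourier transform of a real measure supported in $[-4/l,4/l]$. For real $\tau$ it lies in $[0,1]$, because $\sin^{-2}v\ge v^{-2}+\frac14$. Hence $\kappa_m\in G$, $\|\kappa_m\|_\infty\le\|\hat\beta\|_{L^1}$, and $\kappa_m$ is supported in $\{|t|\le5+12\log m\}$. Moreover, $\int\kappa_m=1$ and $\int\kappa_m(t)e^{lt}\dd t=0$ for all integers $0<|l|\le m^3$.

  The function $\chi_m(y):=\int_{\log|y|-m}^\infty\kappa_m(t)\dd t$ has the required regularity, size and support. The moments of odd order vanish by symmetry. For even $j$, put $l:=j+1\ne0$. Integration by parts gives
  \begin{equation*}
    \int_0^\infty y^j\psi_m(y)\dd y=\frac1l\int\big(e^{l(m+1)}\kappa_{m+1}(t)-e^{lm}\kappa_m(t)\big)e^{lt}\dd t=0.
  \end{equation*}
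  The same computation applies to $\chi_m$ when $j\ge0$.
\end{proof}

\begin{thebibliography}{LLPS93}

\bibitem[AG93]{AG93} D.~H. Armitage and M.~Goldstein, \emph{Nonuniqueness for the Radon transform}, Proc. Amer. Math. Soc. \textbf{117} (1993), 175--178.

\bibitem[Arm94]{Arm94} D.~H. Armitage, \emph{A non-constant continuous function on the plane whose integral on every line is zero}, Amer. Math. Monthly \textbf{101} (1994), 892--894.

\bibitem[BL09]{BL09} J.~Boman and F.~Lindskog, \emph{Support theorems for the Radon transform and Cram\'er--Wold theorems}, J. Theoret. Probab. \textbf{22} (2009), 683--710.

\bibitem[Bog07]{Bog07} V.~I. Bogachev, \emph{Measure theory}, Springer, 2007.

\bibitem[Che66]{Che66} E.~W. Cheney, \emph{Introduction to approximation theory}, McGraw-Hill, 1966.

\bibitem[CP25]{CP25} M.~Ceylan and D.~J. Pr\"omel, \emph{Distributionally robust approximation property of neural networks}, arXiv preprint, 2025.

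\bibitem[Cyb89]{Cyb89} G.~Cybenko, \emph{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems \textbf{2} (1989), 303--314.

\bibitem[ER15]{ER15} R.~Estrada and B.~Rubin, \emph{Null spaces of Radon transforms}, arXiv:1504.03766, 2015.

\bibitem[H\"or90]{Hor90} L.~H\"ormander, \emph{The analysis of linear partial differential operators I}, 2nd ed., Springer, 1990.

\bibitem[Hor91]{Hor91} K.~Hornik, \emph{Approximation capabilities of multilayer feedforward networks}, Neural Networks \textbf{4} (1991), 251--257.

\bibitem[KL20]{KL20} P.~Kidger and T.~Lyons, \emph{Universal approximation with deep narrow networks}, Conference on Learning Theory, PMLR \textbf{125} (2020), 2306--2327.

\bibitem[LLPS93]{LLPS93} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks \textbf{6} (1993), 861--867.

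\bibitem[Rod93]{Rod93} L.~Rodino, \emph{Linear partial differential operators in Gevrey spaces}, World Scientific, 1993.

\bibitem[vN24]{vN24} T.~D.~H. van Nuland, \emph{Noncompact uniform universal approximation}, Neural Networks \textbf{173} (2024), 106181.

\bibitem[Wol41]{Wol41} F.~Wolf, \emph{The Poisson integral. A study in the uniqueness of harmonic functions}, Acta Math. \textbf{74} (1941), 65--100.

\bibitem[WQ22]{WQ22} M.-X. Wang and Y.~Qu, \emph{Approximation capabilities of neural networks on unbounded domains}, Neural Networks \textbf{145} (2022), 56--67.

\bibitem[Zal82]{Zal82} L.~Zalcman, \emph{Uniqueness and nonuniqueness for the Radon transform}, Bull. London Math. Soc. \textbf{14} (1982), 241--245.

\bibitem[Zyg59]{Zyg59} A.~Zygmund, \emph{Trigonometric series}, Vol.~I, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
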